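# Clean Intersections and a Nonlinear Dikin Bound for Affine Scaling Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's trust region and affine scaling method for minimizing $f(x)+\sum_i|c_i(x)|$ estimates multipliers by least squares with weights $|c_i(x)|$. For affine $c$, Dikin's lemma bounds these estimates at any degenerate point. For nonlinear $c$, the existing analysis assumes independent active gradients. We find the exact requirement for $C^2$ functions $c_i$, none of which vanishes on an open set. The operator producing the estimates is bounded near a point if and only if a determinant inequality holds. It is bounded for every subfamily of the $c_i$ if and only if the active constraints intersect cleanly, a condition strictly weaker than constant rank. No other power of $|c_i|$ gives this equivalence. For bounded model Hessians, clean intersection yields complementarity at limit points of the method. With a modified second-order step condition, a bounded sequence of iterates also has a limit point that is second-order critical on its active manifold. Conversely, if the operator is unbounded, then after one free variable is added the method can converge to a noncomplementary point.

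**Key Words.** affine scaling, Dikin's lemma, weighted least squares, clean intersection, degeneracy, trust region, nonlinear $l_1$ problem

## 1. Introduction.

In [8, 9], Li develops a trust region and affine scaling method (TRASM) for the problem

$$\min_{x\in\Re^n}\ \Upsilon(x)\stackrel{\rm def}{=}f(x)+\|c(x)\|_1,\tag{1.1}$$

where $c=[c_1;\dots;c_m]$. Let $J=[\nabla c_1,\dots,\nabla c_m]$ and $D={\rm diag}(|c|^{1/2})$. The search direction, the multiplier estimate and the correction step all come from least squares problems with the matrix $[J;-D]$. The analysis in [9] assumes that this matrix has full rank, that is, that the active gradients are independent. This assumption, (AS.1), bounds the multipliers. The bound keeps the step to the nearest kink from collapsing, and the convergence theory follows.

If $c$ is affine, the bound needs no assumption. Dikin [4, 14], and later Stewart [12], Todd [13], and Ben-Tal and Teboulle [2], proved that weighted least squares solutions for a fixed matrix are bounded independently of the weights. Their result does not survive perturbation of the matrix: Wei [15, 16] showed that stability requires rank conditions. The linear argument therefore extends to nonlinear $c$ under Janin's constant rank condition [7], but it gives nothing once a dependence among the gradients is broken at nearby points. To our knowledge, no weaker sufficient condition, and no necessary one, has been given. See [18] for a recent comparison of the qualifications in use.

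In TRASM, however, the weights and the matrix are tied together, since one is $|c|$ and the other is the derivative of $c$. We ask: *for which nonlinear $c$ does Dikin's bound hold with these weights?*

The answer has three parts. Firstly, for a given family $c$, boundedness is equivalent to a determinant inequality. When the active gradients are nonzero, it depends only on the hypersurfaces $c_i=0$, and it is equivalent to Lipschitz continuity of the scaled projection. Secondly, boundedness for all subfamilies is equivalent to clean intersection in the sense of Bott [3]. It is then uniform over all larger weights. If cleanness fails, some subfamily has multipliers of order at least $1/\|x-x^*\|$ along a sequence. The square root in $D$ is the only exponent for which this equivalence holds. Thirdly, when $D$ is the only scaling used and a free variable may be added, boundedness is exactly the hypothesis that the complementarity theorem of [9] needs.

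We also obtain second-order convergence on the active manifold, under cleanness and a modified step condition, with neither independence nor strict complementarity. We do not treat dual feasibility. Methods that minimize a piecewise linear model [5] reach first-order points without any qualification, but they solve a linear or quadratic program at each step. Our subject is the least squares step.

A subscript $S\subseteq\{1,\dots,m\}$ selects components of $c$ or columns of $J$. Unmarked norms are Euclidean, ${\rm sgn}(0)=1$, and a semicolon stacks columns. The letter $K$ denotes a positive constant that may change between occurrences, and $a\asymp b$ means $K^{-1}b\le a\le Kb$. Throughout, $f$ and $c$ are twice continuously differentiable and no $c_i$ vanishes on a nonempty open set. Thus $\Omega=\{x:c_i(x)\ne0\text{ for all }i\}$ is dense. We fix a point $x^*$ and put $J^*=J(x^*)$ and $\mathcal A=\{i:c_i(x^*)=0\}$.

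## 2. Review of the Multipliers and of the Method.

**The Multiplier Operator.** For an $n\times m$ matrix $J$ and a diagonal $W\ge0$, define

$$\Lambda(J,W)=(J^TJ+W)^+J^T,\qquad Q(J,W)=I-J\Lambda(J,W),$$

where $+$ denotes the pseudoinverse. A vector $y$ minimizes $\|b-Jy\|^2+y^TWy$ exactly when, for some $u$,

$$b=u+Jy,\qquad J^Tu=Wy.\tag{2.1}$$

The shortest such $y$ is $\Lambda b$, and all of them give $u=Qb$. Hence

$$J^TQ=W\Lambda,\qquad b^TQb=\|Qb\|^2+\|W^{1/2}\Lambda b\|^2 .\tag{2.2}$$

The matrix $Q$ is symmetric, and (2.2) gives $\|Q\|\le1$. If $Z$ is the set of zero weights, then (2.1) shows that

$$\operatorname{range}Q=\ker J_Z^T,\qquad \ker Q=\operatorname{range}J_Z.\tag{2.3}$$

We write $\Lambda(x)$ and $Q(x)$ when $J=J(x)$ and $W=D(x)^2$, and $\Lambda_S(x)$ for the operator of the subfamily $c_S$. The property under study is:

**(BM)** $\Lambda(x)$ is bounded in a neighborhood of $x^*$.

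LEMMA 2.1. *Assume that $(J_k,W_k)\to(J,W)$ and $\|\Lambda(J_k,W_k)\|\le\chi$. Then $\|\Lambda(J,W)\|\le\chi$ and $Q(J_k,W_k)\to Q(J,W)$.*

*Proof.* Every limit point $\hat\Lambda$ of $\Lambda(J_k,W_k)$ satisfies $(J^TJ+W)\hat\Lambda=J^T$. Thus $y=\hat\Lambda b$ solves (2.1). Consequently $\|\Lambda b\|\le\|\hat\Lambda b\|$ and $Qb=b-J\hat\Lambda b$. □

In particular, (BM) need only be checked on $\Omega$.

**Clean Intersections.** For $S\subseteq\mathcal A$, let $N_S=\{x:c_S(x)=0\}$, with $N_\emptyset=\Re^n$. Call $S$ *clean* at $x^*$ if $N_S$ is a $C^2$ submanifold near $x^*$ whose tangent space at $x^*$ is $\ker J_S^{*T}$. Call $c$ *clean* at $x^*$ if every $S\subseteq\mathcal A$ is clean.

A *basis* of $S$ is a maximal subset $\mathcal B$ whose gradients are independent at $x^*$. The set $N_{\mathcal B}$ is a manifold near $x^*$, contains $N_S$, and has tangent space $\ker J_S^{*T}$ there. Therefore, for any basis $\mathcal B$,

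$$S\text{ is clean}\iff N_S=N_{\mathcal B}\text{ near }x^*.\tag{2.4}$$

If every subfamily of active gradients has constant rank near $x^*$, the rank theorem shows that $c$ is clean. This includes affine $c$ and the case (AS.1).

**The Method TRASM.** Let $\sigma={\rm sgn}(c)$ and $v=\nabla f+J\sigma$. The multiplier estimate and the projected gradient of [9] are

$$\lambda=-\Lambda(x)v,\qquad \bar g=[g;h],\quad g=-Q(x)v,\quad h=D\lambda .$$

From (2.2),

$$\nabla c_i^Tg=|c_i|\lambda_i,\qquad -v^Tg=v^TQv=\|\bar g\|^2.\tag{2.5}$$

*Complementarity* holds at $x^*$ if $v(x^*)\in\operatorname{range}J^*_{\mathcal A}$, or equivalently $\bar g(x^*)=0$.

At iteration $k$ the method selects a symmetric matrix $B_k$ and a diagonal scaling $\mathcal M_k$. We allow any $\mathcal M_k\ge\min(D_k,I)$, entrywise. This includes both scalings of [9], namely $D_k$ and $D_k$ with one diagonal entry reset to $1$. Let $C_k={\rm diag}(|\Lambda(J_k,\mathcal M_k^2)v_k|)$, and define

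$$\begin{aligned}
\phi_k(s)&=\nabla f_k^Ts+\|c_k+J_k^Ts\|_1-\|c_k\|_1,\\
\Psi_k(s,w)&=\phi_k(s)+\tfrac12s^TB_ks+\tfrac12w^TC_kw,\\
\mathcal F_k&=\{s:{\rm diag}(c_k)(c_k+J_k^Ts)\ge0\},\\
\Psi_k^*[s,w]&=\min\{\Psi_k(\tau s,\tau w):\tau\ge0,\ \tau s\in\mathcal F_k,\ \tau\|[s;w]\|\le\Delta_k\}.
\end{aligned}$$

If $s\in\mathcal F_k$ and $J_k^Ts\in\operatorname{range}D_k$, then $\phi_k(s)=v_k^Ts$. Let $\vartheta_k(s)$ have components $-\frac12s^T\nabla^2c_{ki}s$.

Fix $0<\zeta<\eta<1$, $0<\gamma_1<1<\gamma_2$, $\beta_s>0$ and $0<\beta_{cs}<1$. A *run* is an infinite sequence of the following iterations.

1. Take $\Gamma_k(s)$ to be $\phi_k(s)$ or $\phi_k(s)+\frac12s^TB_ks$. Choose $s_k,w_k$ with $J_k^Ts_k=\mathcal M_kw_k$, $\|s_k\|\le\beta_s\Delta_k$, and

   **(AC.1)** $\quad\Gamma_k(s_k)<\beta_{cs}\Psi_k^*[g_k,h_k]$.
2. Take $u_k=s_k$, or the corrected step $u_k=s_k+\Lambda(J_k,\mathcal M_k^2)^T\vartheta_k(s_k)$.
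3. Let $\rho_k=(\Upsilon(x_k+u_k)-\Upsilon(x_k))/\Gamma_k(s_k)$. If $\rho_k>\zeta$, the iteration is *successful* and $x_{k+1}=x_k+u_k$. Otherwise $x_{k+1}=x_k$.
4. Choose $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$, $[\gamma_1\Delta_k,\Delta_k]$ or $[\Delta_k,\gamma_2\Delta_k]$, according as $\rho_k\le\zeta$, $\zeta<\rho_k<\eta$ or $\rho_k\ge\eta$.

A run is *plain* if $\mathcal M_k=D_k$ for all $k$. Under full rank, the matrix $\Lambda^T$ in Step 2 equals the matrix $Y_kR_k^{-T}$ of [9]. So one operator controls both the multipliers and the correction.

## 3. Boundedness Properties.

The main result is Theorem 3.3, which characterizes boundedness for all subfamilies. Theorems 3.2 and 3.4 concern a single family.

We begin with linear algebra. For a positive diagonal $W$, put

$$\nu_S=\det(J_S^TJ_S)^{1/2},\qquad a_S=\nu_S\Big/\prod_{i\in S}W_{ii},\qquad \nu_\emptyset=a_\emptyset=1 .$$

Let $\mathcal I$ consist of the sets $S$, including $\emptyset$, for which $J_S^*$ has independent columns. Define

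$$a=\max_Sa_S,\qquad a^\circ=\max_{S\in\mathcal I}a_S.$$

As in Dikin's proof, we expand determinants into minors.

LEMMA 3.1. *Let $J_k\to J^*$, and let $W_k$ be arbitrary positive diagonal matrices. If one of the following sequences is bounded, then all three are:*

$$\Lambda(J_k,W_k),\qquad \frac{a_k}{a_k^\circ},\qquad \frac{\det(I+J_kW_k^{-2}J_k^T)}{\det(I+J^*W_k^{-2}J^{*T})}.$$

*Proof.* We omit $k$ and take it large. Solving (2.1) gives

$$R\stackrel{\rm def}{=}\begin{bmatrix}Q\\ \Lambda\end{bmatrix}=\begin{bmatrix}I\\ W^{-1}J^T\end{bmatrix}(I+JW^{-1}J^T)^{-1}.$$

Since $[I,J]R=I$, the $n$ singular values of $R$ are at least $1/\|[I,J]\|$. Also $\|Q\|\le1$. Hence $\Lambda$ is bounded exactly when the product of these singular values is bounded. By the Cauchy–Binet formula, this product is

$$\frac{\det(I+JW^{-2}J^T)^{1/2}}{\det(I+JW^{-1}J^T)}=\frac{(\sum_Sa_S^2)^{1/2}}{\sum_S\nu_Sa_S}.\tag{3.1}$$

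We have $\nu_S\asymp1$ for $S\in\mathcal I$, and $\nu_S\to0$ otherwise. The numerator of (3.1) is therefore $\asymp a$. The denominator lies between $K^{-1}a^\circ$ and $Ka^\circ+o(1)a$. Thus (3.1) is bounded exactly when $a/a^\circ$ is.

The same expansion gives $\det(I+JW^{-2}J^T)\asymp a^2$ and $\det(I+J^*W^{-2}J^{*T})\asymp(a^\circ)^2$. □

THEOREM 3.2. *Property (BM) holds if and only if there is $K$ such that, for all $x\in\Omega$ near $x^*$,*

$$\det\Big(I+\sum_i\frac{\nabla c_i(x)\nabla c_i(x)^T}{c_i(x)^2}\Big)\le K\det\Big(I+\sum_i\frac{\nabla c_i(x^*)\nabla c_i(x^*)^T}{c_i(x)^2}\Big).\tag{3.2}$$

*Moreover, (BM) is unaffected when the $c_i$ are multiplied by nonvanishing $C^1$ functions, provided the products are $C^2$.*

*Proof.* Apply Lemma 3.1 with $W=D^2$ to all sequences in $\Omega$ that tend to $x^*$, and use Lemma 2.1.

The quadratic form of the left matrix is $\|u\|^2+\sum_i(u^T\nabla\log|c_i|)^2$. A nonvanishing factor adds a bounded vector to $\nabla\log|c_i|$, so the form changes by a bounded ratio. On the right, the active terms change by bounded ratios and the inactive terms stay bounded. Both determinants thus change by bounded ratios. □

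Two $C^2$ defining functions of one hypersurface, both with nonzero gradient, differ by such a factor. So, when the active gradients are nonzero, (BM) is a property of the hypersurfaces alone.

THEOREM 3.3. *The following statements are equivalent.*

1. *$c$ is clean at $x^*$.*
2. *For each $\omega>0$ there is $\chi$ such that $\|\Lambda(J(x),W)\|\le\chi$ for all $x$ near $x^*$ and all diagonal $W\ge\omega D(x)^2$.*
3. *Every subfamily $c_S$ satisfies (BM) at $x^*$.*
4. *Every subfamily satisfies $\|\Lambda_S(x)\|=o(1/\|x-x^*\|)$ as $x\to x^*$.*
5. *For every $S\subseteq\mathcal A$, the error bound ${\rm dist}(x,N_S)\le K\|c_S(x)\|$ holds near $x^*$.*

*Proof.* $1\Rightarrow2$. It suffices to bound $\Lambda(J(x_k),W_k)$ along any sequence with $x_k\to x^*$ and $W_k\ge\omega D_k^2$. By Lemma 2.1 we may assume $W_k>0$. Omit $k$. We claim that each $S\notin\mathcal I$ contains an index $j$ with

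$${\rm dist}\big(\nabla c_j(x),\operatorname{range}J_{S\setminus j}(x)\big)\le K|c_j(x)|.\tag{3.3}$$

If $S$ contains an inactive index, that index will do, since $|c_j(x)|$ stays away from zero.

Otherwise $S$ contains a minimal set $Z\subseteq\mathcal A$ that is dependent at $x^*$. Choose $j\in Z$ with the largest $|c_j(x)|$. By minimality, $\mathcal B=Z\setminus j$ is a basis of $Z$. Since $c_{\mathcal B}$ is a submersion, there is $\bar x\in N_{\mathcal B}$ with

$$\|x-\bar x\|\le K\|c_{\mathcal B}(x)\|\le K|c_j(x)|.$$

By (2.4), $c_j$ vanishes on $N_{\mathcal B}$ near $x^*$. Hence $\nabla c_j(\bar x)=J_{\mathcal B}(\bar x)z$, and $z$ is bounded because $J^*_{\mathcal B}$ has full column rank. As $J$ is locally Lipschitz,

$$\|\nabla c_j(x)-J_{\mathcal B}(x)z\|\le K\|x-\bar x\|.$$

This proves (3.3).

The volume $\nu_S$ equals $\nu_{S\setminus j}$ times the distance in (3.3). Since $W_{jj}\ge\omega|c_j|$, we obtain $a_S\le Ka_{S\setminus j}$. After at most $m$ such deletions we reach a member of $\mathcal I$. Thus $a\le Ka^\circ$, and Lemma 3.1 applies.

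$2\Rightarrow3$. For $x\in\Omega$, keep $W_{ii}=|c_i(x)|$ on $S$ and let the other weights tend to infinity. Then $\Lambda=W^{-1}J^T(I+JW^{-1}J^T)^{-1}$ tends to $\Lambda_S(x)$, padded with zero rows. Lemma 2.1 extends the bound beyond $\Omega$.

$3\Rightarrow4$ is immediate.

$4\Rightarrow1$. Suppose that $S$ is not clean, and let $\mathcal B$ be a basis of $S$. By (2.4), some $c_j$ with $j\in S$ is nonzero at points of $N_{\mathcal B}$ arbitrarily close to $x^*$. Let $\Phi$ be a regular $C^2$ parametrization of $N_{\mathcal B}$ with $\Phi(0)=x^*$, and put $\tilde c=c_j\circ\Phi$. Then $\tilde c(0)=0$. Also $\nabla\tilde c(0)=0$, because $\nabla c_j(x^*)\in\operatorname{range}J^*_{\mathcal B}$.

Take an arbitrarily small $z$ with $\tilde c(z)\ne0$. The function $t\mapsto|\tilde c(tz)|/t$ tends to zero as $t\downarrow0$, so it attains a positive maximum on $(0,1]$. Its derivative there is nonnegative. At the corresponding point $z'=tz$,

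$$0<|\tilde c(z')|\le\|z'\|\,\|\nabla\tilde c(z')\|,\qquad\|\nabla\tilde c(z')\|\le K\|z'\|.$$

Let $x=\Phi(z')$ and $r=\|x-x^*\|$. Let $\xi$ be the orthogonal projection of $\nabla c_j(x)$ onto $\ker J_{\mathcal B}(x)^T$. Since $r\asymp\|z'\|$ and $\|\xi\|\asymp\|\nabla\tilde c(z')\|$,

$$0<|c_j(x)|\le Kr\|\xi\|,\qquad\|\xi\|\le Kr.$$

Consider the least squares problem of the family $\mathcal B\cup\{j\}$ at $x$. The weights on $\mathcal B$ vanish. Eliminating $y_{\mathcal B}$ gives $y_j=\xi^Tb/(\|\xi\|^2+|c_j(x)|)$. Therefore

$$\|\Lambda_{\mathcal B\cup\{j\}}(x)\|\ge\frac{\|\xi\|}{\|\xi\|^2+|c_j(x)|}\ge\frac1{2Kr},$$

and statement 4 fails.

$1\Leftrightarrow5$. This equivalence is essentially known; see Behling and Iusem [1]. We include the short argument. If $N_S=N_{\mathcal B}$ near $x^*$, the error bound follows because $c_{\mathcal B}$ is a submersion.

Conversely, the restriction of $c_S$ to $N_{\mathcal B}$ has zero derivative at $x^*$. It is therefore $\epsilon$-Lipschitz near $x^*$, for any $\epsilon>0$. As $N_S\subseteq N_{\mathcal B}$, every nearby $x\in N_{\mathcal B}$ satisfies

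$$\|c_S(x)\|\le\epsilon\,{\rm dist}(x,N_S)\le\epsilon K\|c_S(x)\|.$$

Taking $\epsilon K<1$ gives $c_S(x)=0$. □

Statement 2 covers both scalings of TRASM. It also covers smoothed weights such as $|c_i|+\epsilon$, uniformly in $\epsilon$.

Next we describe the geometry forced by (BM) for a single family.

THEOREM 3.4.

1. *If (BM) holds, then $Q(x)$ is Lipschitz near $x^*$. The converse holds if the active gradients are nonzero.*
2. *If (BM) holds, then the set $\mathcal A$ is clean at $x^*$.*
3. *Let $r=\operatorname{rank}J^*_{\mathcal A}$, and assume that any $r$ active gradients are independent at $x^*$. Then (BM) holds if and only if $c$ is clean at $x^*$.*

*Proof.* 1. Write (2.1) at two points, with primes marking the second. Symmetry of $Q'$ gives

$$b'^T(Q-Q')b=b'^Tu-b^Tu'=y'^T(J'-J)^Tu+y^T(J'-J)^Tu'+y'^T(W-W')y .$$

If $\|\Lambda\|\le\chi$ at both points, it follows that

$$\|Q-Q'\|\le2\chi\|J-J'\|+\chi^2\|W-W'\|.$$

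Both $J$ and $W={\rm diag}(|c|)$ are locally Lipschitz in $x$.

For the converse, (2.2) says that $\nabla c_i^TQ$ is $|c_i|$ times the $i$-th row of $\Lambda$. This bounds the inactive rows. For $i\in\mathcal A$, the Lipschitz function $\nabla c_i^TQ$ vanishes on $N_{\{i\}}$. Since $\nabla c_i(x^*)\ne0$, we have ${\rm dist}(x,N_{\{i\}})\le K|c_i(x)|$. So the $i$-th row is bounded on $\Omega$ near $x^*$.

2. For fixed $b$, a solution of $\dot x=Q(x)b$ near $x^*$ satisfies $|\frac{d}{dt}c_i|\le\chi\|b\|\,|c_i|$. By Gronwall's inequality, a solution starting in $N_{\mathcal A}$ stays there for small positive and negative times.

Let $\mathcal B$ be a basis of $\mathcal A$, and suppose that $x_k\in N_{\mathcal B}\setminus N_{\mathcal A}$ tends to $x^*$. Let $\bar x_k$ be a nearest point of $N_{\mathcal A}$, and let $d_k$ be the unit vector along $x_k-\bar x_k$. Differentiating the distance to $x_k$ along the solutions through $\bar x_k$ gives $Q(\bar x_k)d_k=0$.

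A limit point $d$ of $d_k$ thus satisfies $Q(x^*)d=0$. By (2.3), $d\in\operatorname{range}J_{\mathcal A}^*=\operatorname{range}J_{\mathcal B}^*$. But $x_k$ and $\bar x_k$ both lie in $N_{\mathcal B}$, so $J_{\mathcal B}^{*T}d=0$. This contradicts $\|d\|=1$.

3. Each $S\subseteq\mathcal A$ is either independent or contains a basis $\mathcal B$ of $\mathcal A$. In the second case, (BM) and part 2 give $N_{\mathcal A}\subseteq N_S\subseteq N_{\mathcal B}=N_{\mathcal A}$ near $x^*$. The reverse implication is in Theorem 3.3. □

We have the chain

$$\text{constant rank}\ \Rightarrow\ c\text{ clean}\ \Rightarrow\ \text{(BM)}\ \Rightarrow\ \mathcal A\text{ clean}.$$

None of these implications can be reversed. In the examples below, $x^*=0$ and subscripts on $x$ denote coordinates.

* Take $c=[x_1;\,x_2;\,x_1+x_2;\,x_1+(2+x_3)x_2]$, a configuration of the kind introduced by Whitney [17]. Any two of the surfaces meet transversally in the $x_3$-axis, so $c$ is clean. No choice of regular defining functions has constant rank. If one did, the last two functions would be functions of the first two. The cross ratio of the four tangent planes would then be constant along the axis, whereas it varies with $x_3$.

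* Take $c=[x_1;\,x_1-x_2^2;\,x_2]$. The set $\{1,2\}$ is not clean. It is the only set outside $\mathcal I$ with $\nu_S\not\equiv0$, and
$$a_{\{1,2\}}=\frac{2x_2^2}{|c_1c_2c_3|}\le\frac{2(|c_1|+|c_2|)}{|c_1c_2c_3|}=2(a_{\{2,3\}}+a_{\{1,3\}}).$$
So (BM) holds. Deleting $c_3$ destroys it, by Theorem 3.4.

* Take $c=[x_1;\,x_2;\,x_1^2-x_2^2]$. The set $\mathcal A$ is clean. However, $a_{\{1,3\}}/a^\circ=2x_2^2/|c_3|$ is unbounded near the origin, so (BM) fails.

The scaling $|c|^{1/2}$ may be compared with other powers. The power $1$ is Dikin's original scaling, and it also appears in the multiplier function of Glad and Polak [6].

COROLLARY 3.5. *Replace $D$ by ${\rm diag}(|c|^\theta)$, with $\theta>0$. Statements 1 and 3 of Theorem 3.3 are equivalent for all $c$ if and only if $\theta=\frac12$.*

*Proof.* Let $\theta>\frac12$. The family $[x_1;\,x_1(1+x_2)]$ is clean at $0$, but $a_{\{1,2\}}/a^\circ\asymp|x_1|^{1-2\theta}$ is unbounded.

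Let $\theta<\frac12$, and take $[x_1;\,x_1-x_2^l]$ with an integer $l\ge1/(1-2\theta)$. This family is not clean. Since $\max_i|c_i|\ge|x_2|^l/2$ and $l-1\ge2\theta l$,

$$\nu_{\{1,2\}}=l|x_2|^{l-1}\le K\max_i|c_i|^{2\theta}.$$

Hence $a\le Ka^\circ$, and Lemma 3.1 bounds the operator of the pair. It also bounds that of each single function, whose gradient is nonzero. □

## 4. Global Convergence Properties.

Theorem 4.1 proves complementarity without (AS.1), and Theorem 4.2 is its converse. Theorem 4.5 treats second-order conditions.

The outer arguments follow Moré [10] and Li [9]. They use two consequences of Step 4:

**(R)** If $\Delta_k\to0$ along the successful iterations, or if these are finite in number, then $\Delta_k\to0$. Also, $\Delta_k\to0$ and $\rho_k\to1$ cannot both hold.

Whenever $x_k$, $B_k$ and $\Lambda(J_k,\mathcal M_k^2)$ are bounded and $\Delta_k\le1$, Taylor's theorem gives

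$$\|u_k-s_k\|=O(\Delta_k^2),\qquad\Upsilon(x_k+u_k)-\Upsilon(x_k)=\Gamma_k(s_k)+O(\Delta_k^2).\tag{4.1}$$

We also note that (BM) implies

$$\|\bar g(x)\|\to\|\bar g(x^*)\|\quad\text{as }x\to x^*.\tag{4.2}$$

Indeed, $\|\bar g\|^2=v^TQv$ and $Q(x)\to Q(x^*)$. Up to $o(1)$, the difference $v(x)-v(x^*)$ lies in $\operatorname{range}J^*_{\mathcal A}=\ker Q(x^*)$.

THEOREM 4.1. *Let $x^*$ be a limit point of a run with $\{B_k\}$ bounded. Assume either that $c$ is clean at $x^*$, or that the run is plain and (BM) holds at $x^*$. Then complementarity holds at $x^*$.*

*Proof.* In either case there is a closed ball $U$ about $x^*$ such that $\Lambda(x_k)$ and $\Lambda(J_k,\mathcal M_k^2)$ are bounded for $x_k\in U$. In the first case this is statement 2 of Theorem 3.3. Suppose that $\bar g(x^*)\ne0$. By (4.2) we may shrink $U$ so that $\|\bar g\|\ge\epsilon>0$ on it.

For $x_k\in U$, let $K$ bound $\|\lambda_k\|$, $\|B_k\|$ and $\|C_k\|$. By (2.5), if $0\le\tau\le1/K$, then $\tau g_k\in\mathcal F_k$ and

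$$\Psi_k(\tau g_k,\tau h_k)\le-\tfrac12\tau\|\bar g_k\|^2.$$

Take $\tau=\min(1/K,\Delta_k/\|\bar g_k\|)$. Then (AC.1) gives $\kappa>0$ with

$$-\Gamma_k(s_k)\ge\kappa\min(\Delta_k,1)\qquad\text{whenever }x_k\in U.\tag{4.3}$$

The values $\Upsilon(x_k)$ decrease to $\Upsilon(x^*)$. Hence $\min(\Delta_k,1)$ is summable over the successful iterations that start in $U$. By (4.1), these steps have finite total length. Since the iterates return arbitrarily close to $x^*$, they eventually remain in $U$.

Now (R) gives $\Delta_k\to0$. Then (4.1) and (4.3) give $\rho_k\to1$, which contradicts (R). □

Property (BM) is unchanged if we add a variable on which $c$ does not depend. With this freedom, it is also necessary.

THEOREM 4.2. *Assume that (BM) fails at $x^*$, and fix any parameters of the method. There are a strongly convex quadratic $f$ on $\Re^{n+1}$ and a plain run for $f(x,t)+\|c(x)\|_1$, with $B_k=0$, that converges to $(x^*,0)$. Complementarity fails at this point.*

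*Proof.* Let $x^*=0$. Choose $z_k\in\Omega$ with $z_k\to0$ and $\|\Lambda(z_k)\|\to\infty$. Passing to a subsequence, assume that $\sigma={\rm sgn}(c(z_k))$ is constant and that $\Lambda(z_k)/\|\Lambda(z_k)\|\to\hat\Lambda\ne0$. Choose $i$ and $b$ with $\sigma_i(\hat\Lambda b)_i>0$, and set

$$f(x,t)=(b-J^*\sigma)^Tx+t+\tfrac12(\|x\|^2+t^2).$$

At $(z_k,t)$ the multiplier is $\lambda_k=-\Lambda(z_k)(b+o(1))$, independently of $t$. Thus $\sigma_i\lambda_{ki}\to-\infty$. By (2.5), $\tau g_k\in\mathcal F_k$ forces $\tau\le\alpha_k\stackrel{\rm def}{=}1/|\lambda_{ki}|$, and $\alpha_k\to0$. For $|t|\le1$ and $B_k=0$, it follows that

$$\Psi_k^*[g_k,h_k]\ge-\alpha_k\|v_k\|^2\ge-K\alpha_k.$$

Put $t_k=(\alpha_k+\|z_k\|)^{1/2}$, and pass to a subsequence with $t_{k+1}\le t_k/2$. Take the iterates $(z_k,t_k)$, with $\Delta_k=1$, $\Gamma_k=\phi_k$ and

$$u_k=s_k=(z_{k+1}-z_k,\ t_{k+1}-t_k).$$

The vector $w_k$ exists because $D_k$ is nonsingular.

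Let $\delta_k=t_k-t_{k+1}\ge t_k/2$. The quantities $\|z_k\|$, $\|z_{k+1}\|$ and $\alpha_k$ are all $O(t_k^2)$. So both $\phi_k(s_k)$ and the actual change of the objective equal $-\delta_k+O(t_k^2)$. For large $k$, therefore, (AC.1) holds, $\rho_k\ge\eta$ and $\|s_k\|\le\beta_s$. Discarding finitely many terms leaves a run.

At the limit, the $t$-component of $v$ is $1$, while that of every constraint gradient is $0$. □

The failure can also occur with ordinary truncated steps. For $f(x)=x$ and $c(x)=x^2$, the condition $s_k\in\mathcal F_k$ at $x_k>0$ means $s_k\ge-x_k/2$. Consider an uncorrected run of such steps from $x_0>0$, with bounded $B_k$. It stays positive and bounded, and by Theorem 4.1 it has no positive limit point. So it converges to $0$, where $\Upsilon'=1$.

We now turn to second-order conditions. Let $x^*$ be clean and complementary. Take any $y$ with $\nabla f(x^*)+J^*y=0$ and $y_i=\sigma_i(x^*)$ for $i\notin\mathcal A$. The function $f+y^Tc$ is stationary at $x^*$, and it agrees with $\Upsilon$ on $N_{\mathcal A}$ nearby. Hence its Hessian on $\ker J_{\mathcal A}^{*T}$ is the Hessian of $\Upsilon|_{N_{\mathcal A}}$, whichever $y$ is used. We call $x^*$ *second-order critical on its active manifold* if this form is positive semidefinite.

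Let $[p_k;q_k]$ be a global solution of the trust region subproblem of [9]:

$$\min\big\{v_k^Ts+\tfrac12s^TB_ks+\tfrac12w^TC_kw:\ J_k^Ts=D_kw,\ \|[s;w]\|\le\Delta_k\big\}.\tag{4.4}$$

Fix $0<\beta_{2nd}<1$. Call iteration $k$ a *second-order iteration* if all of the following hold:

* $\mathcal M_k=D_k$ and $B_k=\nabla^2f_k+\sum_i(\sigma_{ki}+\lambda_{ki})\nabla^2c_{ki}$;
* $\Gamma_k(s)=\phi_k(s)+\frac12s^TB_ks$, and the correction is taken;
* $s_k\in\mathcal F_k$, $\|[s_k;w_k]\|\le\beta_s\Delta_k$, and $\Gamma_k(s_k)\le\beta_{2nd}\Psi_k^*[p_k,q_k]$.

If $\beta_s\ge1$, the better of the two steps attaining $\Psi_k^*[g_k,h_k]$ and $\Psi_k^*[p_k,q_k]$ meets the last requirement and (AC.1), unless both values are zero. In place of condition (AC.3) of [9], we use:

**(AC.3′)** Each iteration is a second-order iteration or satisfies $\Gamma_k(s_k)\le-\min(\Delta_k,1)^{3/2}$.

The second alternative leaves room for steps that cross kinks.

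With dependent gradients, a correction cannot cancel the curvature of all active constraints along an arbitrary step. The next lemma shows that it does so along the steps allowed here.

LEMMA 4.3. *Along a subsequence of second-order iterations, assume that $x_k\to x^*$ and $\Delta_k\to0$, and that $c$ is clean at $x^*$. Then*

$$\Upsilon(x_k+u_k)-\Upsilon(x_k)=\Gamma_k(s_k)+o(\Delta_k^2).$$

*Proof.* It suffices to consider subsequences on which $s_k/\Delta_k\to d$ and $\Lambda(x_k)\to\hat\Lambda$. Since $J_k^Ts_k=D_kw_k$ and $w_k=O(\Delta_k)$, we have $J_{\mathcal A}^{*T}d=0$. So $d$ is tangent to $N_{\mathcal A}$.

Let $\vartheta_i=-\frac12d^T\nabla^2c_i(x^*)d$, and let $e_i$ be the $i$-th coordinate vector. Taylor's theorem gives

$$c_i(x_k+u_k)=c_{ki}+\nabla c_{ki}^Ts_k+\Delta_k^2\,z^T\vartheta+o(\Delta_k^2),\qquad z=\hat\Lambda\nabla c_i(x^*)-e_i .$$

Let $i\in\mathcal A$. The normal equations for $\hat\Lambda$ give $(J^{*T}J^*+D(x^*)^2)z=0$. Hence $J^*z=0$, and $z$ is supported on $\mathcal A$. The function $z^Tc$ therefore vanishes on $N_{\mathcal A}$ and is stationary at $x^*$. Its Hessian vanishes on the tangent vector $d$, so $z^T\vartheta=0$.

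Since $s_k\in\mathcal F_k$ and $J_k^Ts_k=D_kw_k$, we have $\sigma_{ki}(c_{ki}+\nabla c_{ki}^Ts_k)\ge0$. Consequently

$$|c_i(x_k+u_k)|=\sigma_{ki}c_i(x_k+u_k)+o(\Delta_k^2).$$

The inactive components keep their signs. Thus, with $F_k=f+\sigma_k^Tc$,

$$\Upsilon(x_k+u_k)-\Upsilon(x_k)=v_k^Ts_k+v_k^T\Lambda(x_k)^T\vartheta_k(s_k)+\tfrac12s_k^T\nabla^2F_k(x_k)s_k+o(\Delta_k^2).$$

The second term equals $\frac12\sum_i\lambda_{ki}s_k^T\nabla^2c_{ki}s_k$. The first three terms therefore sum to $\Gamma_k(s_k)$. □

In [9], strict complementarity is used to bound the step along $p_k$ from below. Here we use statement 2 of Theorem 3.3.

LEMMA 4.4. *Along a subsequence of second-order iterations, assume that $x_k\to x^*$. Assume that $x^*$ is clean and complementary, but not second-order critical on its active manifold. Then*

$$\liminf\frac{-\Psi_k^*[p_k,q_k]}{\min(\Delta_k,1)^2}>0 .$$

*Proof.* It suffices to consider subsequences on which $\sigma_k=\sigma$ and $\lambda_k\to\hat\lambda$. Then $B_k\to\hat B$. By (4.2), $\bar g_k\to0$. Hence $D(x^*)\hat\lambda=0$ and $\nabla f(x^*)+J^*(\sigma+\hat\lambda)=0$. So there is $d\in\ker J_{\mathcal A}^{*T}$ with $d^T\hat Bd<0$.

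Let $\bar H_k={\rm diag}(B_k,C_k)$. By the optimality conditions for (4.4) [11], there is $\mu_k\ge0$ such that $\bar H_k+\mu_kI$ is positive semidefinite on $\ker[J_k^T,-D_k]$ and $\mu_k(\Delta_k-\|[p_k;q_k]\|)=0$. Moreover, for some $y_k$,

$$(B_k+\mu_kI)p_k+v_k+J_ky_k=0,\qquad(C_k+\mu_kI)q_k=D_ky_k.\tag{4.5}$$

We first bound $\mu_k$ from below. By (2.3), $d=Q(x^*)b$ for some $b$. Put $s_k'=Q(x_k)b$ and $w_k'=D_k\Lambda(x_k)b$. These vectors are bounded and satisfy $J_k^Ts_k'=D_kw_k'$, and $s_k'\to d$. Also $w_k'^TC_kw_k'\to0$, because $D_k\lambda_k\to0$. Testing semidefiniteness on $[s_k';w_k']$ gives $\mu_k\ge\epsilon>0$ for large $k$.

Next, define

$$W_k=\mu_kD_k^2(C_k+\mu_kI)^{-1},\qquad b_k=-(v_k+B_kp_k)/\mu_k.$$

Then $\omega D_k^2\le W_k\le D_k^2$ for a fixed $\omega>0$, and $\|b_k\|\le K(1+\Delta_k)$. Equations (4.5) and $J_k^Tp_k=D_kq_k$ are an instance of (2.1), with $u=p_k$ and $y=y_k/\mu_k$. Hence $J_k^Tp_k=W_k\Lambda(J_k,W_k)b_k$. Theorem 3.3 now gives

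$$|\nabla c_{ki}^Tp_k|\le K(1+\Delta_k)|c_{ki}|\qquad\text{for all }i.$$

Taking $K\ge1$, we have $\tau p_k\in\mathcal F_k$ for $\tau=1/(K(1+\Delta_k))\le1$.

Finally, (4.5) gives

$$E_k\stackrel{\rm def}{=}[p_k;q_k]^T(\bar H_k+\mu_kI)[p_k;q_k]=-v_k^Tp_k\ge0.$$

Since $\mu_k>0$, the trust region constraint is active. Therefore

$$\Psi_k(\tau p_k,\tau q_k)=-(\tau-\tfrac12\tau^2)E_k-\tfrac12\tau^2\mu_k\Delta_k^2\le-\frac{\epsilon\,\Delta_k^2}{2K^2(1+\Delta_k)^2}.$$

This proves the lemma. □

THEOREM 4.5. *Consider a run satisfying (AC.3′), with $\{x_k\}$ and $\{B_k\}$ bounded. Assume that $c$ is clean at every limit point. Then $\bar g_k\to0$, and some limit point is second-order critical on its active manifold.*

*Proof.* Theorem 4.1 and (4.2) give $\bar g_k\to0$. By compactness and Theorem 3.3, the operators $\Lambda(J_k,\mathcal M_k^2)$ are bounded.

Suppose that no limit point is second-order critical. Lemma 4.4, compactness and (AC.3′) give $\kappa>0$ such that

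$$-\Gamma_k(s_k)\ge\kappa\min(\Delta_k,1)^2\qquad\text{for all large }k.$$

As $\Upsilon(x_k)$ is bounded below, (R) yields $\Delta_k\to0$.

On second-order iterations, Lemma 4.3 and compactness now give $\rho_k\to1$. On the other iterations, (4.1) gives $|\rho_k-1|=O(\Delta_k^{1/2})$. This contradicts (R). □

## 5. Conclusion.

Dikin's bound extends to nonlinear constraints with the weights $|c_i(x)|$ exactly when (3.2) holds. It extends to all subfamilies exactly when the active constraints intersect cleanly. Cleanness allows the rank of the active gradients to change, because along a clean dependence the departure from linear dependence is at most of the size of the constraint values. This is the scale that the square root in $D$ can absorb.

For TRASM, cleanness replaces the full rank assumption in the complementarity theorem. Under (AC.3′), it also replaces full rank and strict complementarity in the second-order theorem on the active manifold. Theorem 4.2 shows that the multiplier bound cannot be dropped.

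Dual feasibility at degenerate points remains open for this method. Its second scaling releases one constraint at a time, and at a degenerate point this need not enlarge the null space of the active gradients. Statement 2 of Theorem 3.3 bounds the multipliers when any number of constraints are released together. It does not say which ones to release.

## REFERENCES

[1] R. BEHLING AND A. IUSEM, *The effect of calmness on the solution set of systems of nonlinear equations*, Mathematical Programming, 137 (2013), pp. 155–165.

[2] A. BEN-TAL AND M. TEBOULLE, *A geometric property of the least squares solution of linear equations*, Linear Algebra and its Applications, 139 (1990), pp. 165–170.

[3] R. BOTT, *On the iteration of closed geodesics and the Sturm intersection theory*, Communications on Pure and Applied Mathematics, 9 (1956), pp. 171–206.

[4] I. I. DIKIN, *On the speed of an iterative process*, Upravlyaemye Sistemy, 12 (1974), pp. 54–60.

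[5] R. FLETCHER, *A model algorithm for composite nondifferentiable optimization problems*, Mathematical Programming Study, 17 (1982), pp. 67–76.

[6] T. GLAD AND E. POLAK, *A multiplier method with automatic limitation of penalty growth*, Mathematical Programming, 17 (1979), pp. 140–155.

[7] R. JANIN, *Directional derivative of the marginal function in nonlinear programming*, Mathematical Programming Study, 21 (1984), pp. 110–126.

[8] Y. LI, *A trust region and affine scaling method for nonlinearly constrained minimization*, Tech. Rep. TR94-1463, Computer Science Department, Cornell University, 1994.

[9] Y. LI, *On global convergence of a trust region and affine scaling method for nonlinearly constrained minimization*, Tech. Rep., Computer Science Department, Cornell University, November 1994.

[10] J. J. MORÉ, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming: The State of the Art, Springer, Berlin, 1983.

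[11] J. J. MORÉ AND D. SORENSEN, *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, 4 (1983), pp. 553–572.

[12] G. W. STEWART, *On scaled projections and pseudoinverses*, Linear Algebra and its Applications, 112 (1989), pp. 189–193.

[13] M. J. TODD, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Operations Research, 38 (1990), pp. 1006–1018.

[14] R. J. VANDERBEI AND J. C. LAGARIAS, *I. I. Dikin's convergence result for the affine-scaling algorithm*, Contemporary Mathematics, 114 (1990), pp. 109–119.

[15] M. WEI, *Equivalent formulae for the supremum and stability of weighted pseudoinverses*, Mathematics of Computation, 66 (1997), pp. 1487–1508.

[16] M. WEI, *On stable perturbations of the stiffly weighted pseudoinverse and weighted least squares problem*, Journal of Computational Mathematics, 23 (2005), pp. 527–536.

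[17] H. WHITNEY, *Local properties of analytic varieties*, in Differential and Combinatorial Topology, Princeton University Press, 1965, pp. 205–244.

[18] S. ZUO, Q. LIN, W. LIU, AND Y. XU, *Constraint qualifications and regularity conditions for nonlinear constraint systems*, arXiv:2611.00526, 2026.
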